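# First-Order Mappings in OBDA: Preservation and Rewritability

Claude

*Autonomous unpublished manuscript*

**Abstract.** In ontology-based data access (OBDA), an ontology is connected to a relational database by a mapping. Since mappings may use arbitrary first-order queries, it has been proposed to move into them the knowledge that a lightweight ontology language cannot express. We determine what negation, inequality, and universal quantification contribute to this approach. Consider an OBDA specification with a constant-free first-order mapping, whose certain answers to unions of conjunctive queries over a given signature are preserved under homomorphisms between finite databases. We prove that it can be effectively transformed into a specification with the same answers, an ontology in the same language, and only conjunctive queries in the mapping. This holds for $\textit{DL-Lite}_{\mathcal R}$, $\mathcal{ELH}$, Horn-$\mathcal{ALCHI}$, and $\mathcal{ALCHI}$, and for linear, plain, and disjunctive Datalog. The result extends both Rossman's homomorphism preservation theorem and Feder and Vardi's theorem for Datalog, and its proof contains a short proof of the former. As an application, we show that rewritability into $\textit{DL-Lite}_{\mathcal R}$ with first-order mappings is decidable for Horn-$\mathcal{ALCHI}$ specifications with conjunctive mappings, for an arbitrary query signature.

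## 1 Introduction

In ontology-based data access (OBDA), users query a relational database in the vocabulary of an ontology. The two are connected by a mapping, whose assertions populate concepts and roles with the answers to SQL queries (Poggi et al. 2008). To keep query answering efficient, the ontology is written in a weak language. The usual choice is $\textit{DL-Lite}_{\mathcal R}$ (Calvanese et al. 2007), the logic behind OWL 2 QL, and the main alternatives are Horn description logics and Datalog. The mapping, in contrast, may use arbitrary first-order (FO) queries.

For instance, suppose that a bank stores in a table $\mathsf{Own}(x,y)$ that account $x$ belongs to customer $y$. A mapping can put the accounts with exactly one owner into a concept $\mathsf{Single}$, and those with two different owners into a concept $\mathsf{Joint}$. The ontology can then state
$$\mathsf{Single}\sqsubseteq\mathsf{Acc},\qquad \mathsf{Joint}\sqsubseteq\mathsf{Acc},\qquad \mathsf{Single}\sqcap\mathsf{Joint}\sqsubseteq\bot .$$

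Botoeva et al. (2016a) proposed to exploit this imbalance between the two layers. Given a specification with an expressive ontology, they look for a *rewriting*: a specification with a lightweight ontology and a richer mapping that answers all queries in the same way. For Horn-$\mathcal{ALCHIQ}$, they obtain candidate mappings by unfolding a Datalog program. Their definition, however, admits every FO mapping. A rewriting might use negation and universal quantification to sort the data into hidden classes, which its ontology then combines through recursion, disjunction, or existential axioms. How much of an ontology can a mapping absorb in this way?

We answer this question for all equality-free and constant-free ontologies with conjunctive mappings, and for seven target languages: *whatever can be compiled into an FO mapping can be compiled into a mapping made of conjunctive queries (CQs).* More generally, we prove that a specification in one of these languages is equivalent to one with a conjunctive mapping if and only if its certain answers are preserved under homomorphisms between databases (Theorem 4). Throughout, mappings use no constants, order comparisons, or aggregation.

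The closest earlier results are two preservation theorems for finite structures. Rossman (2008; 2025) proved that an FO query preserved under homomorphisms is a union of CQs (UCQ). Feder and Vardi (2003) proved that inequalities and negated database atoms can be removed from homomorphism-preserved queries in Datalog and in fragments of second-order logic. Theorem 4 covers Datalog programs evaluated over arbitrary FO views. Such an extension cannot be taken for granted, since the corresponding statement for least fixed-point logic is false (Dawar and Kreutzer 2008).

Applying Rossman's theorem query by query does not suffice, even for $\textit{DL-Lite}_{\mathcal R}$. In our example, assume that users query only $\mathsf{Acc}$. The answers are then preserved under homomorphisms, but neither source query is. Replacing each source query by the strongest UCQ that it implies makes the specification inconsistent. Nor can one work with the user queries: we give an $\mathcal{EL}$ specification for which every user query is FO-rewritable, and which still has no rewriting in $\textit{DL-Lite}_{\mathcal R}$ (Example 15).

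Our proof rests on a quantifier elimination. We attach small structures to a database without changing it up to homomorphic equivalence, an idea that we take from Rossman (2008). We show that each round of attachments removes one block of quantifiers, at all tuples at once, including the new ones. We then remove the remaining negation by recording types in the predicates of the ontology.

The theorem also turns the search through all FO mappings into a boundedness problem. We use this to decide whether a Horn-$\mathcal{ALCHI}$ specification with a conjunctive mapping has a rewriting in $\textit{DL-Lite}_{\mathcal R}$ for a given query signature (Theorem 16). Botoeva et al. (2016a) treat the case in which every symbol of the normalized ontology can be queried, where atomic queries settle the matter. Later work decides FO-rewritability of single queries (Bienvenu et al. 2016; Feier, Kuusisto, and Lutz 2019), studies whole ontologies without mappings (Lutz and Wolter 2017; Hernich et al. 2018), and characterizes the existential rules that can be compiled entirely into mappings (Buron, Mugnier, and Thomazo 2021).

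Section 2 fixes notation, and Section 3 states the preservation theorem. Section 4 presents the quantifier elimination, and Section 5 constructs the conjunctive mappings. Section 6 addresses rewritability into $\textit{DL-Lite}_{\mathcal R}$, and Section 7 concludes. The proofs are given in the appendix.

## 2 Preliminaries

### 2.1 Ontologies

A *description logic (DL) TBox* is a finite set of axioms of the forms

1. $A_1\sqcap\dots\sqcap A_i\sqsubseteq B_1\sqcup\dots\sqcup B_j$,
2. $A\sqsubseteq\exists R.C$,
3. $\exists R.C\sqsubseteq A$,
4. $R\sqsubseteq S$,
5. $R\sqcap S\sqsubseteq\bot$.

Here the $A$'s and $B$'s are concept names, $C$ is a concept name or $\top$, and $R,S$ are role names or their inverses. The empty conjunction is $\top$ and the empty disjunction is $\bot$. We write $R\sqsubseteq^*S$ if $R\sqsubseteq S$ follows from the axioms of form 4.

$\mathcal{ALCHI}$ admits all these axioms, and Horn-$\mathcal{ALCHI}$ requires $j\le1$. $\mathcal{ELH}$ requires $j=1$ and has neither inverses nor form 5. $\textit{DL-Lite}_{\mathcal R}$ requires $C=\top$ and $(i,j)\in\{(1,1),(1,0),(2,0)\}$. Working with normal forms loses no generality, since the names introduced by normalization can be left out of the query signature.

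A *rule TBox*, or *disjunctive Datalog* TBox, is a finite set of rules $H_1\vee\dots\vee H_j\leftarrow B_1,\dots,B_i$ with $i\ge1$ and $j\ge 0$. The atoms have any arity and contain no constants or equality, and every head variable occurs in the body. *Datalog* requires $j\le1$. *Linear Datalog* requires in addition that each body has at most one atom whose predicate occurs in a head.

### 2.2 OBDA and Mappings

A schema $\mathcal S$ is a finite set of relation symbols of positive arity. A *database* $D$ is a finite non-empty set of facts over $\mathcal S$, and $\mathsf{dom}(D)$ is the set of elements occurring in it. A *source query* is an FO formula over $\mathcal S$, with equality and without constants, whose variables range over $\mathsf{dom}(D)$. It is a *CQ* if it is built from atoms and equalities by $\wedge$ and $\exists$.

We write $(D,\vec a)\to(D',\vec b)$ if some homomorphism from $D$ to $D'$ sends $\vec a$ to $\vec b$. Homomorphisms may move all elements. The *canonical query* of $(D,\vec a)$ is the CQ that holds of $\vec b$ in $D'$ iff $(D,\vec a)\to(D',\vec b)$. We call $D$ a *retract* of $X$ if $D\subseteq X$ and some homomorphism from $X$ to $D$ is the identity on $\mathsf{dom}(D)$. The *$r$-type* of a tuple is the set of FO formulas of quantifier rank at most $r$ that it satisfies, and $\equiv_r$ denotes equality of $r$-types.

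A *mapping* $\mathcal M$ is a finite set of assertions $\varphi(\vec x)\leadsto N(\vec x)$, where $\varphi$ is a source query and $N$ is a predicate of the TBox. It is *conjunctive* if every $\varphi$ is a CQ. Unions are expressed by using several assertions. An *OBDA specification* is a triple $\mathcal P=\langle\mathcal T,\mathcal M,\mathcal S\rangle$, and it is an *$\mathcal L$-specification* if the TBox $\mathcal T$ is in the language $\mathcal L$. A *model of $\mathcal P$ on $D$* is a model of $\mathcal T$ whose domain includes $\mathsf{dom}(D)$ and which contains the virtual ABox
$$\mathcal A_{\mathcal M,D}=\{N(\vec a)\mid \varphi\leadsto N\text{ is in }\mathcal M\text{ and }D\models\varphi(\vec a)\}.$$

### 2.3 Query Answering

A *signature* $\Sigma$ is a set of predicates of the TBox. A *$\Sigma$-query* $q(\vec x)$ is a finite disjunction of equality-free CQs over $\Sigma$ with free variables among $\vec x$. The set $\mathit{cert}(q,\mathcal P,D)$ of *certain answers* consists of the tuples over $\mathsf{dom}(D)$ that satisfy $q$ in every model of $\mathcal P$ on $D$. We admit the empty disjunction, which is certain iff $D$ is inconsistent with $\mathcal P$. A *$\Sigma$-homomorphism* is a map that preserves all facts over $\Sigma$.

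## 3 A Preservation Theorem for OBDA

We use the framework of Botoeva et al. (2016a), with two differences. The query signature is a parameter. We also compare unions of CQs, so that inconsistency is preserved, as in (Bienvenu and Rosati 2015).

**Definition 1.** Specifications $\mathcal P$ and $\mathcal P'$ over the same schema are *$\Sigma$-inseparable* if $\mathit{cert}(q,\mathcal P,D)=\mathit{cert}(q,\mathcal P',D)$ for all $\Sigma$-queries $q$ and databases $D$. If moreover $\mathcal P'$ is an $\mathcal L$-specification, it is a *$\Sigma$-rewriting of $\mathcal P$ in $\mathcal L$*.

**Definition 2.** $\mathcal P$ is *$\Sigma$-preserved* if $h(\mathit{cert}(q,\mathcal P,D))\subseteq\mathit{cert}(q,\mathcal P,D')$ for every $\Sigma$-query $q$ and every homomorphism $h:D\to D'$ between databases.

This property is invariant under $\Sigma$-inseparability. It holds for a large class of specifications that one would like to rewrite.

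**Lemma 3.** *If $\mathcal T$ is a set of FO sentences without equality and constants, and $\mathcal M$ is conjunctive, then $\langle\mathcal T,\mathcal M,\mathcal S\rangle$ is $\Sigma$-preserved for every $\Sigma$.*

The lemma covers $\mathcal{SHI}$ with role chains, and arbitrary existential rules without constants. It does not cover number restrictions. Our main result is a converse.

**Theorem 4.** *Let $\mathcal L$ be one of $\textit{DL-Lite}_{\mathcal R}$, $\mathcal{ELH}$, Horn-$\mathcal{ALCHI}$, $\mathcal{ALCHI}$, linear Datalog, Datalog, and disjunctive Datalog. From an $\mathcal L$-specification $\mathcal P$ and a signature $\Sigma$, one can compute an $\mathcal L$-specification $\mathcal P^+$ with a conjunctive mapping, such that $\mathcal P$ and $\mathcal P^+$ are $\Sigma$-inseparable if and only if $\mathcal P$ is $\Sigma$-preserved.*

The "only if" direction follows from Lemma 3. The other direction is established by Theorems 10 and 13.

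**Corollary 5.** *Let $\mathcal P$ be as in Lemma 3 and $\mathcal L$ as in Theorem 4. If $\mathcal P$ has a $\Sigma$-rewriting in $\mathcal L$, then it has one with a conjunctive mapping.*

If $\mathcal L$ has no disjunction, the same holds for rewritings that are only required to agree with $\mathcal P$ on CQs and on consistency. Such a rewriting is still $\Sigma$-preserved, because on a consistent database it entails a union only if it entails a disjunct.

Taking for $\Sigma$ the goal predicate of a program, and unfolding the conjunctive mapping into the rules, we obtain the following.

**Corollary 6.** *If a query is defined by a (linear) Datalog program over constant-free FO views, and is preserved under homomorphisms between finite databases, then it is definable in (linear) Datalog. The same holds for Boolean queries in disjunctive Datalog.*

The exclusion of order comparisons is necessary here. With them, Datalog over FO views expresses every polynomial-time query. This includes unsolvability of linear equations modulo 2, which is preserved under homomorphisms but is not definable in Datalog (Feder and Vardi 1998).

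## 4 Padding Databases

A $\Sigma$-preserved specification gives the same answers over $\mathsf{dom}(D)$ on $D$ and on every database of which $D$ is a retract. We can therefore evaluate its mapping on an extension of our choice.

**Definition 7.** A *$k$-gadget* is a pair $g=(G,\vec p)$, where $G$ is a database with $\mathsf{dom}(G)\subseteq\{1,\dots,k\}$ and $\vec p$ is a tuple of distinct elements of $G$, called *ports*.

The database $F_k(D)$ extends $D$ with one copy of $G$ for every $k$-gadget $g=(G,\vec p)$, every $\vec u$ with $(G,\vec p)\to(D,\vec u)$, and every $i\in\{1,\dots,k\}$. In this copy, $\vec p$ is replaced by $\vec u$, and every other element $v$ by a new element $f_{g,i,v}(\vec u)$. The new elements of a copy form a *block*, and the entries of $\vec u$ are its *parents*. A *padding* is a composition of finitely many operations $F_k$.

We write an old element $u$ as $\mathsf{id}(u)$. Every element of $F_k(D)$ is then uniquely of the form $f(\vec u)$, where $\vec u$ is a tuple over $\mathsf{dom}(D)$ and $f$ belongs to a finite set of *constructors* that does not depend on $D$. By composing constructors, the same holds for every padding $F$. The database $D$ is a retract of $F(D)$. Every homomorphism $h:D\to D'$ induces the homomorphism $f(\vec u)\mapsto f(h\vec u)$ from $F(D)$ to $F(D')$.

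A *translation* of $\varphi(x_1,\dots,x_l)$ for constructors $\vec f=f_1,\dots,f_l$ is a formula $\varphi_{\vec f}$ such that, for all $D$ and $\vec u_1,\dots,\vec u_l$,
$$D\models\varphi_{\vec f}(\vec u_1,\dots,\vec u_l)\quad\text{iff}\quad f_1(\vec u_1),\dots,f_l(\vec u_l)\text{ exist in }F(D)\text{ and satisfy }\varphi\text{ there}.$$
A formula is *flat* if it is a Boolean combination of CQs.

**Lemma 8.** *For every finite set $\Phi$ of source queries, one can compute a padding $F$ and flat translations of all formulas in $\Phi$ for all constructors of $F$.*

The reason is that a witness for an existential quantifier can always be moved into an unused block. There it satisfies as few CQs as possible, and it can be named by a constructor.

Flat formulas depend on a finite amount of positive information. Let $n$ be at least the maximal arity of $\mathcal S$. The *$n$-profile* of a tuple in a database is the set of CQs with at most $n$ quantified variables that it satisfies. We omit $n$ when it is clear. Up to equivalence, there are finitely many such CQs for each length of tuple.

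For a profile $p$, let $q_p$ be the conjunction of its members, and let $(C_p,\vec c_p)$ be the database and tuple whose canonical query is $q_p$. The tuple $\vec c_p$ has profile exactly $p$ in $C_p$, since it satisfies $q_p$ and maps to every tuple of profile $p$. In particular, the profiles of each length can be listed effectively.

**Lemma 9.** *For all $r$ and $l$, one can compute a padding $F$ and a finite set $\mathcal W$ of databases with the following property. For every $D$ and every tuple $\vec a$ of length at most $l$ in $F(D)$, there are $Y\in\mathcal W$ and $\vec b$ such that*
$$(Y,\vec b)\equiv_r(F(D),\vec a)\qquad\text{and}\qquad(Y,\vec b)\to(F(D),\vec a).$$

Rossman's theorem follows at once. Let $\varphi$ have rank $r$ and be preserved under homomorphisms. If $D\models\varphi(\vec a)$, then $F(D)\models\varphi(\vec a)$, so some $(Y,\vec b)$ with $Y\in\mathcal W$ satisfies $\varphi$ and maps to $(D,\vec a)$. Hence $\varphi$ is equivalent to the union of the canonical queries of the pairs $(Y,\vec b)$ with $Y\in\mathcal W$ and $Y\models\varphi(\vec b)$.

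This argument uses only tuples from $D$. For OBDA we need all tuples of $F(D)$, since the ontology also reasons about the new elements.

## 5 Rewriting First-Order Mappings

A conjunctive mapping cannot test that a tuple has a given profile or type. It can test that the tuple is the homomorphic image of one that does. We let the new mapping record this fact in an annotation of the predicate, and let the new TBox combine only facts whose annotations fit together. Fix $\mathcal P=\langle\mathcal T,\mathcal M,\mathcal S\rangle$ and $\Sigma$.

### 5.1 Rule TBoxes

An *ordered profile* $\pi$ is a profile $p$ together with a linear order on the distinct entries of the tuple. We put $q_\pi=q_p$, and write $\pi|\vec y$ for the ordered profile induced on a tuple $\vec y$ of its variables. For a rule TBox, $\mathcal P^+$ is constructed in two steps. The second adapts the annotation technique of Feder and Vardi (2003) from atomic types to profiles.

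**Step 1.** Apply Lemma 8 to the source queries of $\mathcal M$. Introduce a predicate $N_{\vec f}$ for every predicate $N$ and every tuple $\vec f$ of constructors for its arguments, with $N_{\mathsf{id},\dots,\mathsf{id}}=N$. Replace each assertion $\varphi\leadsto N$ by all assertions $\varphi_{\vec f}\leadsto N_{\vec f}$. Replace each rule by all rules obtained as follows: choose a constructor $f_x$ and fresh variables $\vec u_x$ for each variable $x$, and replace every atom $N(x,\dots,z)$ by $N_{f_x,\dots,f_z}(\vec u_x,\dots,\vec u_z)$.

**Step 2.** The mapping is now flat. Choose $n$ so that $n$-profiles decide all its source queries. Then $\mathcal P^+$ consists of the following.

- For each assertion $\varphi\leadsto N$ and each ordered profile $\pi$ satisfying $\varphi$, the assertion $q_\pi\leadsto N^\pi$.
- For each rule with variables $\vec x$ and each ordered profile $\pi$ for $\vec x$, the assertion $q_\pi\leadsto V^\pi$ and a copy of the rule. In the copy, every atom $N(\vec y)$ becomes $N^{\pi|\vec y}(\vec y)$, and $V^\pi(\vec x)$ is added to the body.
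- For each $N\in\Sigma$ and each $\pi$, the rule $N(\vec x)\leftarrow N^\pi(\vec x)$.

Both steps preserve membership in Datalog and in linear Datalog.

**Theorem 10.** *If $\mathcal T$ is a rule TBox and $\mathcal P$ is $\Sigma$-preserved, then $\mathcal P$ and $\mathcal P^+$ are $\Sigma$-inseparable.*

### 5.2 Description Logic TBoxes

The previous construction raises arities, because an element $f(\vec u)$ stands for a whole tuple. For DLs we need databases in which an element does not determine such a tuple. We obtain them by gluing many copies of $F(D)$ at single elements, in the spirit of the locally acyclic covers of Otto (2004).

We first remove the axioms of form 5 and those of form 1 with $i=0$. This is routine and is done in Appendix A.4. Let $m$ bound the quantifier rank of the resulting mapping, and let $r=2^{m+2}$.

**Definition 11.** A *patchwork* is a database $Z$ given as the union of a finite indexed family of databases, called *patches*, such that:

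- **(P1)** the bipartite *incidence graph*, which joins each patch to its elements, has no cycle of length at most $r$;
- **(P2)** all patches are $\equiv_r$-equivalent, and each element has the same $r$-type in all patches containing it. This type is the *sort* of the element.

A patchwork is *rich* if every element lies in at least $r$ patches and the incidence graph has at least $r$ connected components.

The *code* of a pair $(a,b)$ consists of the sorts of $a$ and $b$ and one further entry. If the incidence graph has a path $a=a_0,X_1,a_1,\dots,X_l,a_l=b$ with $0\le l\le r/4$, this entry is the sequence of the $r$-types of $(X_i,a_{i-1},a_i)$. The path is unique by (P1). If there is no such path, the entry is $\infty$.

**Lemma 12.**

*(a) Pairs with the same code in rich patchworks have the same $m$-type.*

*(b) For every patchwork $Z$, one can compute a rich patchwork $Z^*$ such that $Z$ is a retract of $Z^*$ and all pairs of $Z$ keep their codes.*

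Let $F$ and $\mathcal W$ be given by Lemma 9 for rank $r$ and length 2. A *pattern* $(Z,a,b)$ is a patchwork whose patches are copies of members of $\mathcal W$, and which has one of three shapes:

- one patch, with $a=b$;
- a chain of patches $Y_1,\dots,Y_l$ with $1\le l\le r/4$, and distinct elements $a=a_0,\dots,a_l=b$ with $a_{i-1},a_i\in\mathsf{dom}(Y_i)$, the patches being otherwise disjoint;
- two disjoint patches, one containing $a$ and the other $b$.

There are finitely many patterns up to isomorphism. Let $\Theta$ consist of the $r$-types of elements in members of $\mathcal W$, and an extra sort $\star$ for anonymous objects. For $\sigma,\tau\in\Theta$ we use fresh names $A_\sigma$ and $P_{\sigma\tau}$, and put $\top_\sigma=\top$ and $(P^-)_{\sigma\tau}=(P_{\tau\sigma})^-$. We construct $\mathcal P^+=\langle\mathcal T^+,\mathcal M^+,\mathcal S\rangle$ as follows.

**Step 1.** For each assertion $\varphi(x,y)\leadsto P(x,y)$ and each pattern with $Z^*\models\varphi(a,b)$, the mapping $\mathcal M^+$ contains $q(x,y)\leadsto P_{\sigma\tau}(x,y)$. Here $q$ is the canonical query of $(Z,a,b)$, and $\sigma,\tau$ are the sorts of $a,b$. Assertions $\varphi(x)\leadsto A(x)$ yield assertions for $A_\sigma$ in the same way, using the patterns with $a=b$.

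**Step 2.** For all $\sigma,\tau\in\Theta$, the TBox $\mathcal T^+$ contains:

- each axiom of form 1, with all names subscripted by $\sigma$;
- $A_\sigma\sqsubseteq\exists R_{\sigma\star}.C_\star$ for each axiom $A\sqsubseteq\exists R.C$;
- $\exists R_{\sigma\tau}.C_\tau\sqsubseteq A_\sigma$ for each axiom $\exists R.C\sqsubseteq A$;
- $R_{\sigma\tau}\sqsubseteq S_{\sigma\tau}$ for each axiom $R\sqsubseteq S$;
- $A_\sigma\sqsubseteq A$ and $P_{\sigma\tau}\sqsubseteq P$ for all $A,P\in\Sigma$.

Every axiom keeps its shape, so $\mathcal T^+$ is in the same language as $\mathcal T$.

**Theorem 13.** *If $\mathcal T$ is a DL TBox and $\mathcal P$ is $\Sigma$-preserved, then $\mathcal P$ and $\mathcal P^+$ are $\Sigma$-inseparable.*

## 6 Deciding Rewritability into $\textit{DL-Lite}_{\mathcal R}$

In this section, $\mathcal P$ has a Horn-$\mathcal{ALCHI}$ TBox $\mathcal T$ and a conjunctive mapping, and $\Sigma$ is arbitrary. We use the following standard facts about canonical models (see, e.g., Eiter et al. 2012).

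- **(H1)** For each set $t$ of concept names that is satisfiable with respect to $\mathcal T$, the canonical model $K_t$ of one individual satisfying $t$ is a computable regular tree of finite degree. If $t\subseteq t'$, then $K_t$ maps to $K_{t'}$, root to root.
- **(H2)** Let $\lambda$ assign such a set to each element of $D$. Let $U_\lambda(D)$ consist of the role facts of $\mathcal A_{\mathcal M,D}$, closed under $\sqsubseteq^*$, and a copy of $K_{\lambda(a)}$ rooted at each $a$. If $D$ is consistent and $\lambda_\infty(a)$ is the set of concept names entailed for $a$, then the certain answers are the answers in $U_{\lambda_\infty}(D)$.
- **(H3)** Entailment of concept names and inconsistency are defined by a computable monadic Datalog program over $\mathcal S$.

For a number $s$, let $\lambda_s(a)$ be the set of concept names entailed for $a$ by some sub-database with at most $s$ elements. We define a $\textit{DL-Lite}_{\mathcal R}$ specification $\mathcal P_s$, a variant of the approximations of Botoeva et al. (2016a). Its mapping produces:

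- the role facts in (H2);
- $E_t(a)$ for every satisfiable $t\subseteq\lambda_s(a)$;
- $\mathsf{Bad}(a)$ if $a$ lies in an inconsistent sub-database with at most $s$ elements.

By Lemma 3, these conditions are UCQs. The TBox contains $\mathsf{Bad}\sqsubseteq\bot$ and generates $K_t$ at every instance of $E_t$. For this it uses a fresh concept for each state, and a fresh role for each edge, of a finite graph that unfolds into $K_t$.

Every certain answer of $\mathcal P_s$ to a $\Sigma$-query is one of $\mathcal P$. On a consistent $D$, the answers of $\mathcal P_s$ are those in $U_{\lambda_s}(D)$. Theorem 4 implies that no other rewritings need to be considered.

**Lemma 14.** *$\mathcal P$ has a $\Sigma$-rewriting in $\textit{DL-Lite}_{\mathcal R}$ iff $\mathcal P_s$ is one for some $s$.*

This condition is strictly stronger than FO-rewritability of all $\Sigma$-queries.

**Example 15.** Let $\Sigma=\{A,B,P\}$, let the mapping copy these three predicates from the source, and let
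$$\mathcal T=\{A\sqsubseteq H,\quad \exists P.H\sqsubseteq H,\quad H\sqcap B\sqsubseteq G,\quad G\sqsubseteq\exists P.G\}.$$
The canonical model attaches an infinite $P$-path to each $B$-element from which an $A$-element is reachable.

A CQ with $j$ variables can be matched using only the first $j$ nodes of each such path. If the nearest $A$-element is at least $j$ steps away, these nodes can be mapped to a path in the data. So the query needs reachability only up to distance $j$, and it is FO-rewritable.

Now let $D$ be a $P$-path with $s+1$ elements, the first in $B$ and the last in $A$. On $D$, the specification $\mathcal P$ entails $P$-paths of every length, and $\mathcal P_s$ does not. By Lemma 14, $\mathcal P$ has no $\Sigma$-rewriting in $\textit{DL-Lite}_{\mathcal R}$, whatever FO mapping is used. ∎

The bound $s$ must thus work for all queries at once. Its existence can be expressed in cost monadic second-order logic, which has been used for boundedness of single queries (Benedikt et al. 2015).

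**Theorem 16.** *Given a Horn-$\mathcal{ALCHI}$ specification with a conjunctive mapping and a signature $\Sigma$, it is decidable whether it has a $\Sigma$-rewriting in $\textit{DL-Lite}_{\mathcal R}$ with an FO mapping. If it does, a rewriting with a conjunctive mapping can be computed.*

## 7 Conclusions

For seven ontology languages, we have shown that a specification with an FO mapping is equivalent to one with a conjunctive mapping exactly when its certain answers are preserved under homomorphisms. When an equality-free, constant-free ontology with a conjunctive mapping is rewritten into one of these languages, negation and universal quantification in the new mapping therefore make no further rewritings possible. For Horn-$\mathcal{ALCHI}$ and the target $\textit{DL-Lite}_{\mathcal R}$, this gave a decision procedure for every query signature.

Our constructions are non-elementary. We leave open *(i)* the complexity of the problem in Theorem 16, *(ii)* its decidability for the target $\mathcal{ELH}$, and *(iii)* the extension of Theorem 4 to target DLs with transitive roles and to source schemas with constraints.

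## A Appendix

### A.1 Proofs of Section 3

**Proof of Lemma 3.** For every TBox without equality and constants, and every mapping, the following holds.

> $(\ast)$ If $\mathcal I$ is a model of $\mathcal T$ and $h:\mathsf{dom}(D)\to\Delta^{\mathcal I}$ maps $\mathcal A_{\mathcal M,D}$ into $\mathcal I$, then $\mathcal I\models q(h\vec a)$ for all $\vec a\in\mathit{cert}(q,\mathcal P,D)$.

To see this, take the disjoint union of $\mathsf{dom}(D)$ and $\Delta^{\mathcal I}$, and pull back all relations of $\mathcal I$ along the surjection $h\cup\mathrm{id}$. This surjection preserves and reflects equality-free formulas. So the resulting structure is a model of $\mathcal P$ on $D$, it satisfies $q(\vec a)$, and hence $\mathcal I\models q(h\vec a)$.

If $\mathcal M$ is conjunctive, a homomorphism $D\to D'$ maps $\mathcal A_{\mathcal M,D}$ into every model of $\mathcal P$ on $D'$. Now apply $(\ast)$. ∎

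We will use preservation in the following form. Recall that finite structures are $\omega$-saturated, and that every structure has an $\omega$-saturated elementary extension.

**Lemma 17.** *Let $\mathcal P$ be $\Sigma$-preserved, let $h:Z\to D$ be a homomorphism between databases, and let $\mathcal J$ be an $\omega$-saturated model of $\mathcal P$ on $D$. Then some model of $\mathcal P$ on $Z$ has a $\Sigma$-homomorphism to $\mathcal J$ that extends $h$.*

*Proof.* Consider the CQs $q(\vec z)$ over $\Sigma$, with $\vec z$ from $\mathsf{dom}(Z)$, such that $\mathcal J\not\models q(h\vec z)$. No finite disjunction of them is certain on $Z$, since its image would be certain on $D$. By compactness, some countable model $\mathcal I$ of $\mathcal P$ on $Z$ falsifies all of them. Thus $h$, as a partial map from $\mathcal I$ to $\mathcal J$, preserves all CQs over $\Sigma$.

A finite partial map with this property extends to any further element $e$. Indeed, the CQs satisfied by $e$ over the domain of the map are finitely satisfiable over its image, and so they are realized in $\mathcal J$. Enumerating $\mathcal I$ gives the homomorphism. ∎

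### A.2 Proofs of Section 4

**Proof of Lemma 8.** Let $\Lambda_0$ be the set of flat formulas. Let $\Lambda_{j+1}$ be the set of Boolean combinations of formulas $\exists\vec y\,\psi$ with $\psi\in\Lambda_j$ and $\vec y$ possibly empty. Every FO formula is equivalent to a member of some $\Lambda_j$. In (I) and (II), translations refer to a single operation $F_k$.

**(I)** The existence of $f(\vec u)$ is expressed by a CQ. Atomic formulas have existential positive translations, by the following observations.

- Two elements are equal iff their constructors and arguments are equal.
- A fact on old elements holds in $F_k(D)$ iff it holds in $D$.
- A fact containing a new element lies in the gadget copy of that element. Given the constructors, this is a positive condition on equalities between their arguments.

Conjunction and disjunction are translated directly. A negation is translated by negating and conjoining the existence conditions. A quantifier $\exists y$ becomes $\bigvee_f\exists\vec u$. Hence CQs have existential positive translations, and flat formulas have flat ones. Moreover, if $\psi$ has translations in $\Lambda_j$, then $\exists\vec y\,\psi$ has translations in $\Lambda_{j+1}$.

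**(II)** We claim that if $\theta(\vec x,\vec y)$ is flat, then $\exists\vec y\,\theta$ has *flat* translations for all sufficiently large $k$.

Put $\theta$ into disjunctive normal form, and move the quantifiers of the unnegated CQs into $\vec y$. It then suffices to treat $\theta=\alpha\wedge\neg\beta$, where $\alpha$ is a conjunction of atoms and equalities and $\beta$ is a UCQ. By substitution, we may assume that no equality of $\alpha$ contains a variable of $\vec y$. Since every element occurs in a fact, a further case distinction lets us assume that every variable of $\vec y$ occurs in an atom of $\alpha$. Let $k>|\vec x|+|\vec y|$.

Let $X=F_k(D)$ and $\vec a=(f_1(\vec u_1),\dots,f_l(\vec u_l))$. Let $U$ be the set of entries of the $\vec u_i$, and let $C$ be the union of $U$ and the blocks that meet $\vec a$. Suppose that $X\models\theta(\vec a,\vec b)$. We find a witness $\vec b'$ all of whose entries have the form $f(\vec v)$ with $\vec v$ over $U$.

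All elements of $C$ have this form. Let $W$ be the set of variables of $\vec y$ whose values lie outside $C$, and assume $W\ne\emptyset$. Let $G$ be the set of atoms of $\alpha$ that contain a variable of $W$. Every other variable of $G$ has its value in $U$. Otherwise its value would lie in a block contained in $C$, and the whole fact would lie in that block and its parents, hence in $C$.

Regard $G$ as a $k$-gadget whose ports are its variables outside $W$, and let $\vec v$ be their values. Composing the match of $G$ with a retraction $X\to D$ shows that $G$ maps to $D$ with its ports sent to $\vec v$. So $X$ contains $k$ copies of $G$ with parents $\vec v$. The block $B$ of one of them does not meet $\vec a$, and is therefore disjoint from $C$. Obtain $\vec b'$ from $\vec b$ by sending each variable of $W$ to its element in $B$. Then $X\models\alpha(\vec a,\vec b')$.

Let $e$ send each element of $B$ to the old value of its variable, and fix all other elements of $X$. The only facts that meet $B$ are those of the chosen copy of $G$, and $e$ maps them to the old match. So $e$ is an endomorphism of $X$. It fixes $\vec a$ and sends $\vec b'$ to $\vec b$. Thus $\beta(\vec a,\vec b')$ would imply $\beta(\vec a,\vec b)$, and we conclude that $X\models\theta(\vec a,\vec b')$.

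Consequently, $\exists\vec y\,\theta$ is translated by a finite disjunction of translations of $\theta$. The disjunction ranges over all choices of constructors for $\vec y$, and of their arguments among the variables $\vec u_1,\dots,\vec u_l$. By (I), it is flat.

**(III)** We proceed by induction on a $j$ with $\Phi\subseteq\Lambda_j$. For $j=0$, take the empty composition. For $j>0$, apply (II) to the innermost quantified subformulas and (I) to the rest. For a computable $k$, this gives translations with respect to $F_k$ that form a finite subset of $\Lambda_{j-1}$. By induction, these have flat translations with respect to some padding $F'$. Take $F(D)=F_k(F'(D))$. ∎

**Proof of Lemma 9.** Apply Lemma 8 to a finite set representing all formulas of rank at most $r$ with at most $l$ free variables. Choose $n$ so that $n$-profiles decide all the translations. Let $\mathcal W$ consist of the databases $F(C_p)$, where $p$ ranges over the profiles of length at most $l$ times the maximal arity of a constructor.

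Write $\vec a=\vec f(\vec u)$, where $\vec u$ is the concatenation of the arguments, and let $p$ be the profile of $\vec u$ in $D$. Then $(C_p,\vec c_p)$ and $(D,\vec u)$ satisfy the same translations. So $\vec b=\vec f(\vec c_p)$ exists in $Y=F(C_p)$ and has the same $r$-type as $\vec a$. The homomorphism $(C_p,\vec c_p)\to(D,\vec u)$ induces $(Y,\vec b)\to(F(D),\vec a)$. ∎

### A.3 Proof of Theorem 10

We first show that gluing along equal profiles changes no profile. Arguments of this kind go back to Cherlin, Shelah, and Shi (1999).

**Lemma 18.** *Let $Y_1$ and $Y_2$ be databases whose common elements are exactly the entries of a possibly empty tuple $\vec c$, and let $\vec c$ have the same $n$-profile in both. Then every tuple of $Y_1$ has the same $n$-profile in $Y_1\cup Y_2$ as in $Y_1$.*

*Proof.* Take a match in $Y_1\cup Y_2$ of a CQ with at most $n$ quantified variables, with its free variables in $Y_1$. Let $W$ be the set of variables matched outside $\mathsf{dom}(Y_1)$. Consider the atoms matched to facts of $Y_2$, and the equalities involving $W$. Their variables outside $W$ have values in $\vec c$. So they form a CQ with quantified variables $W$ that holds of $\vec c$ in $Y_2$, and hence in $Y_1$. Rematching $W$ accordingly gives a match in $Y_1$. ∎

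We also need two results of structural Ramsey theory. Write $\mathbf C\to(\mathbf B)^{\mathbf A}_2$ if, for every 2-colouring of the embeddings of $\mathbf A$ into $\mathbf C$, there is an embedding $e$ of $\mathbf B$ into $\mathbf C$ such that all embeddings of $\mathbf A$ into $e(\mathbf B)$ have the same colour. A *tree amalgam* of copies of $\mathbf B$ is built from copies of $\mathbf B$ by repeated free amalgamation, each time over a substructure that lies within a copy of $\mathbf B$ on both sides. Let $\mathbf A,\mathbf B$ be finite linearly ordered relational structures.

- **(R1)** There is a finite linearly ordered $\mathbf C_0$ with $\mathbf C_0\to(\mathbf B)^{\mathbf A}_2$ (Nešetřil and Rödl 1977).
- **(R2)** For such a $\mathbf C_0$ and every $s$, there is a finite $\mathbf C$ with $\mathbf C\to(\mathbf B)^{\mathbf A}_2$ and a homomorphism to $\mathbf C_0$, such that every substructure of $\mathbf C$ with at most $s$ elements has a homomorphism to a tree amalgam of copies of $\mathbf B$. This is the sparsening theorem of Hubička and Nešetřil (2019); see also the survey by Hubička and Konečný (2025).

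Fix $D$, $n$, and $k$. An *ordered database over $D$* is a database $Y$ with a linear order and a homomorphism $h:Y\to D$. The *kind* of a tuple $\vec a$ of length at most $k$ is the pair formed by its ordered profile and $h\vec a$.

**Lemma 19.** *For every ordered database $Y$ over $D$ and every finite set of colours, there is an ordered database $Z$ over $D$ with the following property. For every colouring of the tuples of $Z$ of length at most $k$, there is a kind-preserving map $e:Y\to Z$ such that the colour of $e\vec a$ depends only on the kind of $\vec a$.*

*Proof.* It suffices to treat one kind and two colours. The general case follows by iterating over all kinds and all bits of the colours, and composing the maps. We may assume that the kind is realized in $Y$ by a non-empty tuple $\vec a_0$.

Let $\mathbf B$ expand the ordered database $Y$ by a unary relation for each fibre of $h$, and by a relation for each profile of positive length at most $k+|\mathsf{dom}(Y)|$. Let $\mathbf A$ be the substructure induced by $\vec a_0$. Every tuple of the given kind is the image of $\vec a_0$ under an embedding of $\mathbf A$ into $\mathbf B$. Take $\mathbf C_0$ and $\mathbf C$ from (R1) and (R2), with $s=k+n$.

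Let $Z$ consist of the $\mathcal S$-facts of all embedded copies of $\mathbf B$ in $\mathbf C$. The fibre relations define a homomorphism $Z\to D$. Order $Z$ by pulling back the order of $\mathbf C_0$ and breaking ties arbitrarily. Every embedding $e:\mathbf B\to\mathbf C$ then preserves the order and the images in $D$. It remains to show that $e$ preserves profiles. The lemma then follows by giving each embedding of $\mathbf A$ the colour of the image of $\vec a_0$, or an arbitrary colour if that image is not in $Z$.

In a tree amalgam, every fact lies in one of the constituent copies of $\mathbf B$. The tuples identified in an amalgamation step are either empty or carry the same profile relation. So, by induction and Lemma 18, the tuples of each constituent copy keep their profiles in the $\mathcal S$-reduct of the amalgam.

Now let $\vec a$ have profile $p$ in $Y$ and length at most $k$. Clearly $e\vec a$ satisfies all members of $p$. Conversely, let $Z\models q(e\vec a)$, where $q$ has at most $n$ quantified variables. The match lies in a substructure of $\mathbf C$ with at most $s$ elements, which maps to a tree amalgam. The image of $e\vec a$ satisfies $q$ there. It is empty or carries the relation for $p$, so it has profile $p$ in a constituent copy, and hence in the amalgam. Therefore $q\in p$. ∎

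**Proof of Theorem 10.** A model of a rule TBox remains a model when it is restricted to a subset of its domain, or extended by elements that occur in no fact. So it suffices to consider models with domain $\mathsf{dom}(D)$. By instantiating quantified variables in all ways, it also suffices to consider quantifier-free queries.

**Step 1 preserves the answers.** Since $D$ is a retract of $F(D)$ and $\mathcal P$ is $\Sigma$-preserved, $\mathcal P$ has the same answers over $\mathsf{dom}(D)$ on both databases. Read $N_{\vec f}(\vec u)$ as $N(\vec f(\vec u))$. The models of the new specification with domain $\mathsf{dom}(D)$ then become the models of $\mathcal P$ on $F(D)$ whose domain is the set of all terms $f(\vec u)$. So the two specifications agree on quantifier-free queries.

From now on, $\mathcal P$ denotes the result of Step 1. It is still $\Sigma$-preserved.

**Every answer of $\mathcal P$ is an answer of $\mathcal P^+$.** Let $\mathcal I^+$ be a model of $\mathcal P^+$ on $D$. Order $\mathsf{dom}(D)$ arbitrarily, and let $\pi(\vec a)$ be the ordered profile of $\vec a$ in $D$. The facts $N(\vec a)$ with $N^{\pi(\vec a)}(\vec a)\in\mathcal I^+$ form a model of $\mathcal P$ on $D$, and its $\Sigma$-facts belong to $\mathcal I^+$.

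**Every answer of $\mathcal P^+$ is an answer of $\mathcal P$.** Let $\mathcal J$ be a model of $\mathcal P$ with domain $\mathsf{dom}(D)$. We build a model of $\mathcal P^+$ on $D$ whose $\Sigma$-facts are those of $\mathcal J$. Let $k$ bound the arities and the numbers of variables in rules. Call $(\pi,\vec d)$ *admissible* if $|\vec d|\le k$ and $D\models q_\pi(\vec d)$.

All annotations in one rule of $\mathcal P^+$ induce the same profile $\gamma$ on the empty tuple. We can thus define the annotated predicates for each $\gamma$ separately. If no admissible pair induces $\gamma$, we leave them empty.

Otherwise, let $Y$ be the disjoint union of one copy of $C_p$ for each admissible $(\pi,\vec d)$ inducing $\gamma$, where $p$ is the profile underlying $\pi$. Map that copy to $D$ so that $\vec c_p$ goes to $\vec d$, and order $Y$ so that $\vec c_p$ is ordered as in $\pi$. By Lemma 18, applied to the empty tuple, each of these admissible pairs is the kind of a tuple of $Y$.

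Take $Z$ from Lemma 19, with sets of predicates as colours. By Lemma 17, there is a model $\mathcal I$ of $\mathcal P$ on $Z$ with a $\Sigma$-homomorphism to $\mathcal J$ that extends $Z\to D$. Colour each tuple by the predicates that it satisfies in $\mathcal I$, and let $e:Y\to Z$ be the resulting map. For a tuple $\vec a$ of $Y$ of kind $(\pi,\vec d)$, make $V^\pi(\vec d)$ true, and make
$$N^\pi(\vec d)\text{ true}\quad\text{iff}\quad N(e\vec a)\in\mathcal I.$$
This does not depend on the choice of $\vec a$. All other annotated facts are false. We check the three parts of $\mathcal P^+$.

- Let $\varphi\leadsto N$ be an assertion, let $\pi$ satisfy $\varphi$, and let $D\models q_\pi(\vec d)$. Take $\vec a$ of kind $(\pi,\vec d)$. Since $e$ preserves profiles, $Z\models\varphi(e\vec a)$. Hence $N(e\vec a)\in\mathcal I$, and $N^\pi(\vec d)$ is true.
- The assertions for $V^\pi$ hold by definition. Consider a rule instance in which $V^\pi(\vec d)$ is true, and take $\vec a$ of kind $(\pi,\vec d)$. Its other atoms have the same truth values as those of the original rule at $e\vec a$ in $\mathcal I$. So the instance is satisfied.
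- If $N\in\Sigma$ and $N^\pi(\vec d)$ is true, then $N(e\vec a)\in\mathcal I$, and hence $N(\vec d)\in\mathcal J$. ∎

Lemma 19 is needed only for disjunction. For Datalog, take a derivation tree in $\mathcal P^+$ of an annotated fact or of a contradiction. Give each node a copy of $C_p$ for the profile used there, and glue it to its parent's copy along the arguments of the derived atom. By Lemma 18, all profiles survive. The tree is therefore a derivation in $\mathcal P$ on a database that maps to $D$, and preservation transfers its conclusion to $D$.

### A.4 Proofs of Section 5.2

**Preprocessing.** To remove axioms of form 1 with $i=0$, we use a fresh concept name $O$ as their left-hand side and add the assertion $x=x\leadsto O(x)$. We replace each $C$ in an axiom of form 2 by a fresh name that is included in $C$ and in $O$. Old models expand to new ones, and new models restrict on $O$ to old ones. This step is not needed for $\textit{DL-Lite}_{\mathcal R}$.

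To remove the axioms $R\sqcap S\sqsubseteq\bot$, we use a fresh name with the axiom $\mathsf{Bad}\sqsubseteq\bot$. We add $\exists R'.\top\sqsubseteq\mathsf{Bad}$ whenever $R'\sqsubseteq^*R$ and $R'\sqsubseteq^*S$. We also add an assertion that produces $\mathsf{Bad}(x)$ if, for some $y$, both $R(x,y)$ and $S(x,y)$ follow from the virtual ABox by $\sqsubseteq^*$.

Old models are new models with $\mathsf{Bad}$ empty. Conversely, we can *unravel* a new model. Between elements of $\mathsf{dom}(D)$, keep only the role facts that follow from the virtual ABox. Then recursively witness each applicable axiom $A\sqsubseteq\exists R.C$ by a fresh child, which copies the concept names of an existing witness and is attached by $R$ and its super-roles. The result maps homomorphically to the given model and satisfies the old TBox. Both steps thus preserve all certain answers.

**Proof of Lemma 12(a).** We give a winning strategy for Duplicator in the $m$-round Ehrenfeucht–Fraïssé game. Call a subgraph $H$ of an incidence graph *$\ell$-closed* if it contains every path of length at most $\ell$ between two of its nodes. We use the following observation.

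> Let $H$ be $2\ell$-closed, with $2\ell\le r$. Let $w$ be a non-backtracking walk of length at most $\ell$ that starts in $H$ along an edge not in $H$. Then $w$ is a path that meets $H$ only in its first node, and $H\cup w$ is $\ell$-closed.

Any failure would give a cycle of length at most $2\ell$, or a path of length at most $2\ell$ between nodes of $H$ that is not contained in $H$.

With $j$ rounds left, Duplicator maintains $2^{j+1}$-closed subgraphs $H$ and $H'$ of the two incidence graphs, containing the pebbled elements. She also maintains an isomorphism $\iota:H\to H'$ that respects pebbles and sends patches to patches. For $\rho=r-|H|$, it satisfies:

- the sorts of $c$ and $\iota c$ agree up to rank $\rho$, for every element $c$ in $H$;
- $(X,\vec c)\equiv_\rho(\iota X,\iota\vec c)$, for every patch $X$ in $H$ with neighbours $\vec c$ in $H$.

Initially, $H$ and $H'$ are the paths described by the code, or just the two pebbled elements if the last entry of the code is $\infty$. They are $r/2$-closed by (P1) and the definition of codes. A round played with $j$ rounds left will add at most $2^j$ nodes. So $|H|\le r/2+1+(2^{m+1}-2)<r$ throughout.

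By symmetry, let Spoiler choose an element $c$ on the side of $H$. If $c$ is in $H$, Duplicator answers with $\iota c$. If $c$ is at distance more than $2^j$ from $H$, she takes a patch in a component that does not meet $H'$. By (P2), this patch has an element whose sort agrees with that of $c$ up to rank $r-1$. She adds the two elements to $H$ and $H'$ as isolated nodes.

Otherwise, she adds a shortest path from $H$ to $c$, and copies it node by node.

- To step from an element $c_0$ to a new patch, she chooses a patch outside $H'$ that contains $\iota c_0$. It exists by richness, and the invariant holds by (P2).
- To step from a patch $X$ to a new element, she plays one round of the game for $(X,\vec c)\equiv_\rho(\iota X,\iota\vec c)$. Her answer differs from the entries of $\iota\vec c$. The rank drops by one, and the sorts agree up to the new rank by (P2).

The observation, with $\ell=2^j$, applies on both sides and restores the invariant.

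At the end, $H$ and $H'$ are 2-closed. A fact on pebbled elements with at least two distinct entries lies in a patch of $H$ adjacent in $H$ to all its entries, so $\iota$ preserves it. A fact with only one distinct entry is part of the sort of that entry. The same holds for $\iota^{-1}$, so Duplicator wins. ∎

**Proof of Lemma 12(b).** Take the complete bipartite graph between $\{1,\dots,r\}$ and $\mathsf{dom}(Z)$. Like every finite graph, it has a finite covering graph of girth greater than $r$, which can be found by search. Taking disjoint copies, we obtain such a cover $\Gamma$ with at least $r$ components.

The elements of $Z^*$ are the nodes of $\Gamma$ above $\mathsf{dom}(Z)$. Every other node of $\Gamma$ has exactly one neighbour above each element of $Z$. On these neighbours we place a copy of $Z$ with all its patches. Then (P2) and richness hold.

A cycle of the incidence graph that stays in one copy is longer than $r$. Any other cycle gives a closed non-backtracking walk in $\Gamma$ that is no longer than the cycle, by contracting its maximal segments within one copy. So (P1) holds.

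Identify one copy with $Z$. The covering map induces a retraction onto it, both of databases and of incidence graphs. Thus distances within this copy are unchanged, and so are codes. ∎

We use the *sparse incomparability lemma* (Feder and Vardi 1998). For every finite relational structure $\mathbf A$ and all $g,c$, there is a finite structure $\mathbf L$ of girth greater than $g$ with a homomorphism to $\mathbf A$, such that, for every $\mathbf B$ with at most $c$ elements, $\mathbf L\to\mathbf B$ implies $\mathbf A\to\mathbf B$. Here a tuple with a repeated entry is a cycle of length 1, and two tuples sharing two elements form a cycle of length 2.

**Proof of Theorem 13.**

**(I) Every answer of $\mathcal P$ is an answer of $\mathcal P^+$.** Regard $F(D)$ as a patchwork with one patch, and let $Z=F(D)^*$. There is a retraction $h:Z\to D$.

For every pair $(a,b)$ of $Z$, some pattern with the same code maps to $(Z,a,b)$. If the code describes a path with $l\ge1$, replace each $(X_i,a_{i-1},a_i)$ by its counterpart from Lemma 9, and glue the counterparts into a chain. In the other two cases, apply Lemma 9 to $a$ and to $b$ in patches containing them. By Lemma 12, a fact $P(a,b)\in\mathcal A_{\mathcal M,Z}$ therefore yields $P_{\sigma\tau}(ha,hb)\in\mathcal A_{\mathcal M^+,D}$, where $\sigma,\tau$ are the sorts of $a,b$. The same holds for concept facts.

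Let $\mathcal I^+$ be a model of $\mathcal P^+$ on $D$. Define $\mathcal I$ on $\Delta^{\mathcal I^+}\times\Theta$ by
$$\begin{aligned}A((x,\sigma))\in\mathcal I&\iff A_\sigma(x)\in\mathcal I^+,\\ P((x,\sigma),(y,\tau))\in\mathcal I&\iff P_{\sigma\tau}(x,y)\in\mathcal I^+.\end{aligned}\tag{†}$$
Then $\mathcal I$ is a model of $\mathcal T$, and the first projection is a $\Sigma$-homomorphism to $\mathcal I^+$. The map sending each $a$ of sort $\sigma$ to $(ha,\sigma)$ maps $\mathcal A_{\mathcal M,Z}$ into $\mathcal I$.

If $\vec a\in\mathit{cert}(q,\mathcal P,D)$, then $\vec a\in\mathit{cert}(q,\mathcal P,Z)$ by preservation. By $(\ast)$ and the projection, $\mathcal I^+\models q(\vec a)$.

**(II) Every answer of $\mathcal P^+$ is an answer of $\mathcal P$.** Let $\mathcal J$ be an $\omega$-saturated model of $\mathcal P$ on $D$. It suffices to build a model of $\mathcal P^+$ on $D$ with a $\Sigma$-homomorphism to $\mathcal J$ that fixes $\mathsf{dom}(D)$.

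The *label* of an element is the set of concept names of $\mathcal T$ that it satisfies. A label is *good for* $d\in\mathsf{dom}(D)$ if some element of some model of $\mathcal T$ has this label and is sent to $d$ by a $\Sigma$-homomorphism from that model to $\mathcal J$. Every $d$ has a good label, namely its label in $\mathcal J$.

*A constraint problem.* The variables are the pairs $(d,\sigma)$ with $\sigma\neq\star$, and the value of $(d,\sigma)$ must be good for $d$. There is one constraint for each assertion of $\mathcal M^+$, taken with the pattern $(Z,a,b)$ that produced it, and each homomorphism $(Z,a,b)\to(D,d,d')$.

- An assertion for $A_\sigma$ requires that $A$ belongs to the value of $(d,\sigma)$.
- An assertion for $P_{\sigma\tau}$ constrains the values $t,t'$ of $(d,\sigma)$ and $(d',\tau)$. Joining elements with labels $t,t'$ by all roles $R$ with $P\sqsubseteq^*R$ must violate no axiom of form 3. In addition, $R(d,d')$ must hold in $\mathcal J$ for each such $R$ over $\Sigma$.

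A constraint counts as unary if $a=b$, and as binary otherwise, even if its two variables coincide.

*The problem has a solution.* Each sort determines the $r$-type of its patch, and all patches of a pattern have the same $r$-type. So the problem splits according to this type, and we treat each part separately.

Apply the sparse incomparability lemma, with one relation for each constraint, one unary relation for the permitted values of each variable, and the set of labels as the domain of $\mathbf B$. We obtain a problem $\mathbf L$ of girth greater than $r$, whose variables and constraints are copies of the original ones, and it suffices to solve $\mathbf L$. Variables that occur in no constraint take any good label. We discard them, and assume that some constraint remains.

Build a database $Z_0$ by taking a fresh copy of the pattern of each constraint of $\mathbf L$, and identifying its elements $a,b$ with the variables of that constraint. Identified elements have the same sort, so (P2) holds. The incidence graph of a pattern is a forest. Hence a cycle in the incidence graph of $Z_0$ crosses patterns from one distinguished element to the other, and gives a cycle of $\mathbf L$. So (P1) holds.

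The variables of each constraint have the same code in $Z_0$ as in its pattern. For the first two shapes of pattern, this follows from the uniqueness of short paths. For the third shape, a path between the two variables crosses only other patterns. Together with the constraint it gives a cycle of $\mathbf L$, so it is longer than $r/2$.

The homomorphisms belonging to the constraints combine to a homomorphism $Z_0\to D$ that sends every copy of $(d,\sigma)$ to $d$. Composing with a retraction gives $h:Z_0^*\to D$. By Lemma 12, $\mathcal A_{\mathcal M,Z_0^*}$ contains $A(v)$ for each constraint for $A_\sigma$ on $v$, and $P(v,v')$ for each constraint for $P_{\sigma\tau}$ on $v,v'$. By Lemma 17, some model of $\mathcal P$ on $Z_0^*$ has a $\Sigma$-homomorphism to $\mathcal J$ that extends $h$. The labels of the variables in this model solve $\mathbf L$.

*The model.* Fix a solution. For each $(d,\sigma)$, take a model and an element witnessing that its value is good. Unravel the model from that element into a tree in which all axioms of form 2 are witnessed by children. Name the root $(d,\sigma)$, and name every other node $(x,\star)$ with $x$ fresh. For each $P_{\sigma\tau}(d,d')\in\mathcal A_{\mathcal M^+,D}$, join the roots $(d,\sigma)$ and $(d',\tau)$ by all roles $R$ with $P\sqsubseteq^*R$.

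By the constraints, the result is a model $\mathcal I$ of $\mathcal T$ with a $\Sigma$-homomorphism to $\mathcal J$ that sends each $(d,\sigma)$ to $d$. Define $\mathcal I^+$ on $\mathsf{dom}(D)$ and the fresh elements by (†), where pairs absent from $\mathcal I$ satisfy nothing. Interpret each symbol of $\Sigma$ as the union of its subscripted versions.

Then $\mathcal I^+$ contains $\mathcal A_{\mathcal M^+,D}$. It satisfies $\mathcal T^+$, because all witnesses have sort $\star$ and no axiom has $\top$ as its left-hand side. The $\Sigma$-homomorphism from $\mathcal I$ to $\mathcal J$ factors through the first projection, and this gives the required one from $\mathcal I^+$. ∎

### A.5 Proofs of Section 6

Say that a class $\mathcal C$ of databases *generates* $\mathcal P$ if the following two conditions hold.

- Every inconsistent $D$ receives a homomorphism from an inconsistent member of $\mathcal C$.
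- On a consistent $D$, every certain CQ over $\Sigma$ follows logically from finitely many CQs $q(h\vec a)$ over $\Sigma$, where $D'\in\mathcal C$, $h:D'\to D$, and $\vec a\in\mathit{cert}(q,\mathcal P,D')$.

The specification $\mathcal P_s$ is sound and, by Lemma 3, $\Sigma$-preserved. So if it agrees with $\mathcal P$ on a generating class, it is a $\Sigma$-rewriting of $\mathcal P$.

**Proof of Lemma 14.** Suppose that a rewriting exists. By Corollary 5, there is a rewriting $\mathcal P'$ with a conjunctive mapping. Let $s'$ bound the number of elements needed to contain a match of one of its source queries.

An inconsistent $\textit{DL-Lite}_{\mathcal R}$ ABox has an inconsistent subset of at most two facts. The canonical model of a consistent ABox is homomorphically equivalent to the union of the canonical models of its single facts, with disjoint anonymous parts. Each fact of the virtual ABox comes from a sub-database with at most $s'$ elements.

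Hence the databases with at most $s=2s'$ elements generate $\mathcal P'$, and therefore $\mathcal P$. On these databases, $\mathcal P_s$ agrees with $\mathcal P$ by construction. The converse direction is immediate. ∎

**Proof of Theorem 16.** By Lemma 14, we have to decide whether some $\mathcal P_s$ agrees with $\mathcal P$ on all databases.

**(I) Bounded treewidth suffices.** Let $w$ bound the arities of $\mathcal S$, the sizes of matches of source queries, and the numbers of variables in the rules of the program in (H3). We claim that the databases of treewidth at most $w$ generate $\mathcal P$.

If $D$ is inconsistent, unfold a derivation of inconsistency into a tree, using fresh elements for the body variables that do not occur in the head. This gives an inconsistent database of treewidth at most $w$ that maps to $D$.

If $D$ is consistent, $U_{\lambda_\infty}(D)$ is a union of role facts and trees $K_{\lambda_\infty(a)}$, which overlap only in $\mathsf{dom}(D)$. Each role fact is entailed by a sub-database with at most $w$ elements. For the tree at $a$, unfold one derivation of each $A(a)$ with $A\in\lambda_\infty(a)$, add a copy of a fact containing $a$, and glue these databases at $a$. The result has treewidth at most $w$, maps to $D$, and entails every finite part of $K_{\lambda_\infty(a)}$ at $a$. This proves the claim.

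**(II) Completeness of a labelling is definable.** Let $D$ be consistent and $\lambda\subseteq\lambda_\infty$ pointwise. Call $\lambda$ *complete* if every finite part of $U_{\lambda_\infty}(D)$ has a $\Sigma$-homomorphism to $U_\lambda(D)$ that fixes $\mathsf{dom}(D)$. By (H1), completeness is preserved when $\lambda$ grows. We express it in monadic second-order logic (MSO) over $(D,\lambda)$.

The labelling $\lambda_\infty$ is MSO-definable by (H3). Completeness can be checked separately for each $a$ and each connected component $K$ of the $\Sigma$-reduct of $K_{\lambda_\infty(a)}$. These components are regular trees from a computable finite list.

If $K$ contains the root, then by König's lemma the condition is that $K$ maps to $U_\lambda(D)$ with its root sent to $a$. For any other $K$, the condition is that one of the following holds:

- (a) $K$ maps to $U_\lambda(D)$;
- (b) for some $b\in\mathsf{dom}(D)$, every finite part of $K$ maps to $K_{\lambda(b)}$.

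Both are clearly sufficient. For necessity, take homomorphisms $h_j$ defined on the nodes of $K$ of depth at most $j$. Suppose that, for some $i$, infinitely many $h_j$ send a node of depth at most $i$ into $\mathsf{dom}(D)$. Then these $h_j$ send the root into a fixed finite set, and König's lemma gives (a). Otherwise, for every $i$, the nodes of depth at most $i$ map into a single attached tree. One tree serves for infinitely many $i$, which gives (b).

Whether every finite part of $K$ maps to $K_t$ depends only on $K$ and $t$. It is an instance of $\Sigma$-query entailment between $\textit{DL-Lite}_{\mathcal R}$ knowledge bases, obtained by generating each tree below a role outside $\Sigma$. This problem is decidable (Botoeva et al. 2016b). So (b) can be tabulated.

A homomorphism from $K$ exists iff there is a simulation from a finite graph that unfolds into $K$. In MSO, we guess for each $b\in\mathsf{dom}(D)$ the set $Q(b)$ of states simulated at $b$. The states that can then be simulated at a child of $b$, or anywhere in the tree below $b$, depend only on $\lambda(b)$ and $Q(b)$. They can be tabulated, since regular trees have decidable MSO theories. With these tables, the simulation conditions at the elements of $D$ are first-order. This expresses (a) and the condition for the root component.

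**(III) Boundedness.** Write $D[Y]$ for the set of facts of $D$ with all entries in $Y$. The specifications $\mathcal P_s$ and $\mathcal P$ agree on $D$ iff one of the following holds:

- $D[Y]$ is inconsistent for some $Y$ with $|Y|\le s$;
- $D$ is consistent, and there is a complete $\lambda$ such that, for every $a$ and every $A\in\lambda(a)$, some $D[Y]$ with $|Y|\le s$ entails $A(a)$.

By (H3) and (II), this is a sentence $\chi(s)$ of *cost MSO*, that is, an MSO sentence with additional atoms $|Y|\le s$ that occur only positively.

The databases of treewidth at most $w$ are MSO-interpretable in an MSO-definable set of finite labelled trees, with one node representing each element. So $\chi$ translates into a cost MSO sentence over finite trees. It is decidable whether there is an $s$ for which such a sentence holds in all finite trees (Colcombet and Löding 2010). By (I), this decides rewritability.

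For a fixed $s$, the sentence $\chi(s)$ is in plain MSO. If a rewriting exists, we therefore find a suitable $\mathcal P_s$ by testing $s=1,2,\dots$ in turn. ∎
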